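# The Nonlinear Dimension of Predictive State

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a predictive state representation (PSR) can be when its update need not be linear. Let $m$ be the least number of real state variables in any exact recurrent model of an environment, within a class that includes standard neural networks. For analytic environments that never erase a distinction between states exactly, we show that $2m+1$ ordinary tests form a PSR with continuous updates, and that this bound is sharp. For noisy POMDPs in steady state, we compute $m$ exactly and construct the tests, both in polynomial time. We also classify the possible savings. The size of the minimal linear PSR of such a POMDP is always given by Weyl's dimension formula. Its long-run nonlinear dimension is the number of factors in that formula that differ from one, and every instance of the formula occurs.

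---

A predictive state representation summarizes history by the probabilities of a few future action–observation sequences, called *tests*. Littman, Sutton and Singh (2001) proved that an $n$-state POMDP has a PSR with at most $n$ tests, from which all other predictions follow linearly. Their definition also allowed nonlinear dependence, and they suggested that a vector of predictions might be far more economical than a distribution over hidden states. This leaves three questions. Can predictions compete with the best state representation of any kind? How small is that representation for a given POMDP? What structure makes it small?

An example shows that the answers cannot be read from the number of hidden variables. The *shake/probe* problem has $k$ hidden bits, initially uniform. Shaking bit $j$ flips it with probability $1/4$ and returns a fair coin toss. A probe leaves the bits alone and reports a fixed parity of them, correctly with probability $3/4$. Our results give the following exact values.

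| Available probes | Tests in a minimal linear PSR | State variables needed |
|---|---|---|
| (a) each bit | $2^k$ | $k$ |
| (b) the first bit, and each adjacent pair | $2^k$ | $k(k+1)/2$ |
| (c) all of these | $2^k$ | $2^k-1$ |

Version (a) is a product of separate systems. Littman et al. expected products to have small linear PSRs, but here the saving is available only to nonlinear ones. Version (b) has no such decomposition, yet $k^2+k+1$ tests suffice. In version (c), no recurrent network saves even one variable over the belief state.

Linear predictive representations go back to Jaeger (2000). Building on Rivest and Schapire (1994), Rudary and Singh (2004) constructed nonlinear PSRs for deterministic systems. Singh, James and Rudary (2004) recorded the resulting exponential gap and proposed finding the nonlinear dimension from the matrix of test predictions. Zhang and Xu (2026) show that, under separation conditions, some finite set of tests embeds a compact state manifold. The number $2m+1$ is familiar from Takens (1981), and our dimension count follows Sontag (2002). Those arguments perturb the system or choose from a continuum of experiments. Our system is fixed and its tests are discrete, so the existence of a suitably generic test has to be proved.

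Lie algebras entered continuous-time filtering through Brockett and Clark (1980) and Hazewinkel and Marcus (1982). Lower bounds for filters in continuous time, such as Emerson's (2026), differentiate with respect to the observed signal, which is impossible with finite alphabets. We borrow the connection between contracting matrix products and flag varieties from the theory of linear groups (Benoist, 2000; Benoist & Quint, 2016). We borrow the use of symmetries of a doubled system from quantum control (Zimborás et al., 2015). General algorithms for Zariski closures (Derksen et al., 2005; Nosan et al., 2022) come with no polynomial time bound.

# 1 Nonlinear Predictive State Representations

Let $\Sigma=\mathcal A\times\mathcal O$ be the finite set of action–observation pairs. Histories and tests are words over $\Sigma$. The prediction $P(t|h)$ is the probability of the observations of $t$ when its actions are taken after $h$. Tests $t_1,\dots,t_q$ form a PSR if every test $t$ has a *projection function* $f_t$ with
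$$P(t|h)=f_t\big(P(t_1|h),\dots,P(t_q|h)\big)\quad\text{for all }h.$$
We call the PSR *continuous* if each $f_t$ is continuous on the closure of the set of prediction vectors.

One real number can encode an entire history, so counting state variables requires a restriction on the functions used. We call a set or function *tame* if it is first-order definable from real constants, arithmetic, inequalities, the exponential function, and analytic functions restricted to compact boxes. This includes all finite networks of ReLU, threshold, sigmoid, softmax and multiplicative units.

We use the following facts (van den Dries & Miller, 1994; van den Dries, 1998).

- A tame set is a finite disjoint union of *cells*, which are connected tame analytic manifolds. Its dimension is the largest dimension of a cell.
- A tame subset of a tame manifold has full dimension exactly when it has nonempty interior.
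- Closures and tame images do not increase dimension. If all fibers of a tame surjection have dimension $j$, the dimensions of domain and image differ by $j$.
- Tame surjections have tame sections, and tame functions are continuous on the cells of some decomposition.

A *tame model* consists of a tame set $X$, a start $x_0\in X$, tame updates $x\mapsto x\cdot\sigma$ on $X$, and tame functions $p_\sigma:X\to[0,1]$ with $P(\sigma|h)=p_\sigma(x_0\cdot h)$. It predicts longer tests by $p_{\sigma t}(x)=p_\sigma(x)p_t(x\cdot\sigma)$. The *nonlinear dimension* $m$ of an environment is the least dimension of a tame model.[1] A PSR with tame projection functions gives a tame model by Bayes' rule, so it has at least $m$ tests.

Write $x\sim y$ if $p_t(x)=p_t(y)$ for every $t$. We call a tame model *non-erasing* if

1. $X$ is compact, and the updates and the $p_\sigma$ extend analytically to a neighborhood of $X$;
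2. on $X$, we have $p_\sigma>0$ and $\sum_o p_{ao}=1$;
3. $x\not\sim y$ implies $x\cdot\sigma\not\sim y\cdot\sigma$.

Distinctions may fade at any rate, provided that they do not vanish exactly.

**Theorem 1** *An environment of nonlinear dimension $m$ that has a non-erasing model, of any dimension, has a tame continuous PSR with at most $2m+1$ tests. For every $m$, some such environment, given by a finite POMDP, has no continuous PSR with fewer tests.*

We describe an $n$-state POMDP by an initial row vector $b_0$ and nonnegative matrices $T_{ao}$. Entry $(i,j)$ is the probability of moving to $j$ and observing $o$ when $a$ is taken in $i$. Write $T_w$ for the product along a word and $e$ for the column of ones. From belief $b$, test $t$ has probability $bT_te$.

The POMDP is *noisy* if every $T_\sigma$ is invertible and some product $g=T_{w_*}$ has all entries positive. Both conditions hold, for example, if the states communicate, each action leaves the state unchanged with probability above $1/2$, and each state can emit every observation. A noisy POMDP has a unique stationary distribution $\pi$ under uniformly random actions. It is *settled* if $b_0$ lies in $W=\operatorname{span}\{\pi T_w\}$. This covers every belief reachable from $\pi$, and every start when $W=\mathbb R^n$.

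Put $N=\{x:xT_te=0\text{ for all }t\}$ and $V=W/(W\cap N)$. Let $r=\dim V$, and let $M_\sigma$ be the map induced by $T_\sigma$ on $V$. We keep the same names for vectors and their classes. We will see that $V$ is the state space of the minimal linear PSR, so the next theorem concerns only observable quantities.

**Theorem 2** *For a settled noisy POMDP, let $\mathcal C$ be the space of matrices commuting with every $M_\sigma\otimes M_\sigma$, and let*
$$\mathfrak g=\{B:\ B\otimes I+I\otimes B\text{ commutes with every element of }\mathcal C\}.\tag{1}$$
*Then the nonlinear dimension is*
$$m=\dim\{b_0B:B\in\mathfrak g\}-1.\tag{2}$$
*For rational input, $m$ is therefore computable in polynomial time. Given also $w_*$, a randomized algorithm outputs $2m+1$ tests that form a tame continuous PSR with probability at least $1-\epsilon$. Its time is polynomial in the input size and $\log(1/\epsilon)$.*[2]

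The last theorem describes all the values these dimensions can take. Its notation is that of highest-weight theory (Fulton & Harris, 1991): $\alpha$ runs over the positive roots, and $\rho$ is half their sum.

**Theorem 3** *For a settled noisy POMDP, $\mathfrak g=\mathbb RI\oplus\mathfrak s$, where $\mathfrak s$ is semisimple and acts irreducibly on $V_{\mathbb C}$, with highest weight $\lambda$. The minimal linear PSR has*
$$r=\prod_{\alpha>0}\frac{\langle\lambda+\rho,\alpha\rangle}{\langle\rho,\alpha\rangle}\tag{3}$$
*tests. Let $d$ be the number of factors in (3) that differ from one. Then*
$$d\le m\le d^2+2d.$$
*Under uniformly random actions, the predictive state almost surely approaches an invariant flag variety of dimension $d$, and $m=d$ if it starts there. Conversely, every faithful irreducible representation of a complex semisimple Lie algebra arises in this way from a settled noisy POMDP with $r$ states and $m=d$.*

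# 2 Proof of Theorem 1: Grounding a Recurrent Model in Tests

We first establish a finiteness property of analytic equations. We use it to show that one test can do the work of any finite number, on finitely many pairs of states. A dimension count then gives the PSR.

Call a tame function on a tame set $Y$ *regular* if it extends analytically to a neighborhood of $Y$.

**Lemma 1** *Any family of regular functions on $Y$ has the same common zeros as some finite subfamily.*

**Proof:** Use induction on $\dim Y$. On each cell, either all the functions vanish identically, or one has a zero set of smaller dimension. In the second case, keep that function and apply the induction hypothesis to its zero set in the cell. □

These common zero sets are thus the closed sets of a Noetherian topology. Descending chains of closed sets stop, and every open cover of any subset has a finite subcover. Maps with regular coordinates are continuous in this topology.

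**Lemma 2** *In a non-erasing model, let $x_i\not\sim y_i$ for $i=1,\dots,k$. Then a single test $t$ satisfies $p_t(x_i)\ne p_t(y_i)$ for every $i$.*

**Proof:** We follow all the pairs at once, together with their likelihood ratios. Give $Y=(X\times X\times(0,\infty))^k$ the topology above, and let $\sigma$ act on each factor by
$$(x,y,R)\mapsto\big(x\cdot\sigma,\ y\cdot\sigma,\ R\,p_\sigma(x)/p_\sigma(y)\big).$$
Start at $z_0=(x_i,y_i,1)_i$. If the lemma fails, every point reachable from $z_0$ has $R_i=1$ for some $i$.

Choose a reachable point $z$ for which the closure $D$ of $\{z\cdot w:w\in\Sigma^*\}$ is minimal. Then the forward orbit of every $z\cdot w$ is dense in $D$. Choose a minimal index set $J$ with $D\subseteq\bigcup_{j\in J}\{R_j=1\}$, and fix $i\in J$. The open set
$$U=\{R_j\ne1\text{ for all }j\in J\setminus\{i\}\}$$
meets $D$, and $R_i=1$ on $U\cap D$.

By density, the open sets $\{z':z'\cdot u\in U\}$, for $u\in\Sigma^*$, cover the orbit of $z$. Finitely many suffice. Hence there is an $\ell$ such that, from every point of this orbit, some word of length at most $\ell$ leads to $R_i=1$.

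Let $(x,y,R)$ be the $i$th factor of $z$. Non-erasure gives $x\not\sim y$. Call $w$ *balanced* if $Rp_w(x)=p_w(y)$. We have shown that every word becomes balanced after appending at most $\ell$ suitable symbols.

Let $\mu_x$ and $\mu_y$ be the laws of infinite words generated from $x$ and $y$ by uniformly random actions. By compactness, the conditional probability of each symbol is bounded away from zero. Under both laws, therefore, infinitely many prefixes are almost surely balanced. For any test $t$, the cylinder $[t]$ is then, up to a set null for both laws, the disjoint union of the cylinders of its prefix-minimal balanced extensions. Summing gives $R\mu_x[t]=\mu_y[t]$. The empty test gives $R=1$, and so $x\sim y$, a contradiction. □

We now construct the PSR. Write $p_Q$ for the vector of predictions of a set $Q$ of tests. Lemma 1, applied to $X\times X$, gives a finite $Q_0$ such that $p_{Q_0}(x)=p_{Q_0}(y)$ exactly when $x\sim y$. Let $X'$ be a tame model of dimension $m$, with predictions $p'$, and set
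$$Z=p_{Q_0}(X)\cap\overline{p'_{Q_0}(X')},$$
where the closure is Euclidean. This set is compact and tame, has dimension at most $m$, and contains the prediction vector of every history. Let $Z'\subseteq X$ be the image of a tame section of $p_{Q_0}$ over $Z$.

The pairs of distinct points of $Z'$ are inequivalent, and they form a tame set of dimension at most $2m$. Divide this set into cells and choose one pair from each. Lemma 2 supplies one test separating all the chosen pairs. By analyticity, the pairs it fails to separate form a set of smaller dimension. Repeat with that set. After at most $2m+1$ rounds, no pair remains.

Let $Q$ be the tests selected. Every point of the compact set $p_{Q_0}^{-1}(Z)$ is equivalent to a point of $Z'$. On this set, which contains all reachable states, we can therefore write $p_t=f_t\circ p_Q$. Each $f_t$ is tame. It is continuous because a continuous map from a compact set onto its image is a quotient map. This proves the upper bound.

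For sharpness, note first that the belief model of any POMDP with invertible $T_\sigma$ is non-erasing. No row of $T_\sigma$ is zero, so $p_\sigma>0$. Also $NT_\sigma=N$. If two beliefs $b,b'$ have equivalent updates, then $b/p_\sigma(b)-b'/p_\sigma(b')\in N$. Multiplying by $e$ shows that the denominators agree, so $b\sim b'$.

Take $2m+3$ states, with the initial belief uniform on $m+1$ of them. For each pair of states, one action swaps them and returns a fair coin toss. A further action leaves the state unchanged and returns 1 with probability $1/2$ in state 1 and $1/4$ elsewhere. All these matrices are invertible. Using swaps, we can multiply the relative weight of any state by $2$ or $2/3$, and products of these numbers are dense in $(0,\infty)$. The reachable beliefs are thus dense in the union $\Delta$ of the $m$-dimensional faces of the simplex.

The belief is a linear function of the predictions for tests that swap and then sense. A continuous PSR with $q$ tests therefore makes the linear map $p_Q:\Delta\to\mathbb R^q$ injective. The van Kampen–Flores theorem says that the $m$-skeleton of a $(2m+2)$-simplex does not embed in $\mathbb R^{2m}$ (Matoušek, 2003). Hence $q\ge2m+1$. The nonlinear dimension is at most $\dim\Delta=m$, and the upper bound forces equality. Theorem 1 follows.

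Non-erasure cannot be dropped. Suppose action $j$ gives a noisy answer to whether the state is $j$, then redraws the state uniformly from $\{1,\dots,n\}$ and announces it. Here $m=0$. Each test singles out only one state, so $n-1$ tests are needed.

# 3 Proof of Theorem 2: Computing the Dimension and the Tests

The proof has four steps. We attach a group to the POMDP, identify $m$ with the dimension of one of its orbits, compute its Lie algebra, and construct the tests.

Let $G$ be the Zariski closure in $GL(V)$ of the nonzero multiples of the matrices $M_w$. A Zariski-closed semigroup of invertible matrices is a group. Its Euclidean identity component $G^\circ$ is normal and has finite index. Until Lemma 5, $\mathfrak g$ denotes the Lie algebra of $G$.

Let $v$ and $\phi$ be positive left and right Perron vectors of $g$, with eigenvalue $\beta$ and $ve=v\phi=1$. Put $\bar T=|\mathcal A|^{-1}\sum_\sigma T_\sigma$. Then
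$$\beta^{-k}g^k\to\phi v,\qquad \bar T^k\to e\pi.\tag{4}$$
It follows that $\operatorname{span}\{vT_w\}=W$ and $\operatorname{span}\{T_w\phi\}=\operatorname{span}\{T_we\}$. Thus the vectors $vM_w$ span $V$, and the functionals $M_w\phi$ span its dual. Moreover, $vM_w\phi>0$ for every $w$. We also write $g$ for $M_{w_*}$.

**Lemma 3** *The group $G^\circ$ spans all linear maps on $V$. Consequently $\mathfrak g=\mathbb RI\oplus\mathfrak s$, with $\mathfrak s$ semisimple and irreducible on $V_{\mathbb C}$.*

**Proof:** A power of $g$ lies in $G^\circ$, so (4) puts $\phi v$ in the span of $G^\circ$. Let $V_1=\operatorname{span}(vG^\circ)$. By normality, $V_1M_\sigma$ is invariant under $G^\circ$. It contains $vM_\sigma$, hence $(vM_\sigma\phi)v$, hence $V_1$. Comparing dimensions gives $V_1M_\sigma=V_1$, so $V_1=V$. In the same way, $G^\circ\phi$ spans the dual. The maps $\gamma\phi v\gamma'$, with $\gamma,\gamma'\in G^\circ$, therefore span all linear maps.

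So $\mathfrak g$ is irreducible on $V_{\mathbb C}$. Such a Lie algebra is reductive, with its center consisting of scalars. □

In particular, the vectors $b_0M_w$ span $V$, so $r$ is the size of the minimal linear PSR. We will use two facts about any semisimple $\mathfrak s$ that is irreducible on $V_{\mathbb C}$. Both also hold for $\mathfrak s_{\mathbb C}$.

**(F1)** *An ideal of $\mathfrak s$ that preserves a line is zero.* Being semisimple, it annihilates the line. The vectors it annihilates form an invariant subspace, which must be the whole space.

**(F2)** *If $[B,\mathfrak s]\subseteq\mathfrak s$, then $B$ is a scalar plus an element of $\mathfrak s$.* Derivations of $\mathfrak s$ are inner, and only scalars commute with $\mathfrak s$.

**Lemma 4** *The nonlinear dimension is $\dim(b_0\mathfrak g)-1$.*

**Proof:** The orbit $b_0G$ is a tame cone of dimension $\dim(b_0\mathfrak g)$. Its points that are classes of probability vectors satisfy $xe=1$ and are closed under belief updating. They form a tame model of dimension at most $\dim(b_0\mathfrak g)-1$.

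Conversely, take any tame model $X'$. The predictions of $r$ suitable tests are linear coordinates on $V$. Applying the model's formulas for these predictions, and then taking scalar multiples, gives a tame cone $Z\subseteq V$. It contains every $b_0M_w$, and $\dim Z\le\dim X'+1$. We must show that this countable set of points forces $\dim Z\ge\dim(b_0\mathfrak g)$.

*Interpolating powers.* The Jordan decomposition in a real algebraic group gives $g=c\exp L$ with commuting factors. Here $c\in G$ generates a relatively compact group, and $L\in\mathfrak g$ has real eigenvalues. After replacing $w_*$ by a power, the closure $C$ of the powers of $c$ is a connected torus, possibly trivial. Compact linear groups are algebraic, so $C$ is tame. The map $\tau\mapsto\exp(\tau L)$ is tame because the eigenvalues of $L$ are real.

Call a subset of a tame manifold *thick* if every tame set containing it has interior. We claim that
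$$E=\{(c^k,k):k\in\mathbb N\}$$
is thick in $C\times\mathbb R$. A tame set without interior has finite fibers over some nonempty open subset of $C$. The largest absolute value in a fiber, taken to be zero for an empty fiber, is a tame function. It is therefore bounded on a smaller open set. But $c^k$ visits that set for arbitrarily large $k$, which proves the claim.

Products of thick sets are thick. Indeed, if a tame set contains $E\times E'$, its fiber over each point of $E$ has interior. The points with this property form a tame set, which then has interior. The fiber formula gives full dimension.

*Generating all directions.* The span of $I$ and the conjugates $M_uLM_u^{-1}$ is invariant under conjugation by every $M_\sigma$, hence by $G$. It is therefore an ideal of $\mathfrak g$. Its complementary ideal in $\mathfrak s$ commutes with $L$, and so preserves the top eigenspace of $L$, which is $\mathbb Rv$. By (F1), that complement is zero.

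The conjugates by words with any prescribed prefix, together with $I$, consequently also span $\mathfrak g$. We can thus choose words $s_1,\dots,s_j$ successively so that, with $u_i=s_1\cdots s_i$, the matrices $I$ and $L_i=M_{u_i}LM_{u_i}^{-1}$ span $\mathfrak g$.

On the connected manifold $\mathbb R\times(C\times\mathbb R)^j$, define the tame analytic map
$$\Phi(\xi,c_1,\tau_1,\dots,c_j,\tau_j)=\xi\,b_0\,M_{s_1}c_1\exp(\tau_1L)\cdots M_{s_j}c_j\exp(\tau_jL).$$
At $\xi=1$, $c_i=I$, $\tau_i=0$, its partial derivatives include $b_0M_{u_j}$ and every $b_0L_iM_{u_j}$. Its rank is at least $\dim(b_0\mathfrak g)$ there, and hence on a dense set. The tame set $\Phi^{-1}(Z)$ contains the thick set $\mathbb R\times E^j$, so it has interior. Thus $Z$ contains a manifold of dimension $\dim(b_0\mathfrak g)$. □

**Lemma 5** *The Lie algebra of $G$ is given by Equation (1).*

**Proof:** The condition that $\gamma\otimes\gamma$ commute with $\mathcal C$ is polynomial and holds for all multiples of the $M_w$. It therefore holds on $G$. Differentiating gives one inclusion.

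For the other, take bases $B_i$ and $B^i$ of $\mathfrak s$ that are dual under the Killing form, and put $\Omega=\sum_iB_i\otimes B^i$. Conjugation by $G$ preserves $\mathfrak s$ and this form, so $\Omega\in\mathcal C$. If $B\otimes I+I\otimes B$ commutes with $\Omega$, then
$$\sum_i[B,B_i]\otimes B^i+\sum_iB_i\otimes[B,B^i]=0.$$
Apply to the first factor any functional that vanishes on $\mathfrak s$. Since the $B^i$ are independent, the functional vanishes on each $[B,B_i]$. Hence $[B,\mathfrak s]\subseteq\mathfrak s$, and (F2) applies. □

The spaces $W$ and $N$ are found by extending words until no independent vector appears, as in the search procedure of Littman et al. (2001). Finding $\mathcal C$ and then $\mathfrak g$ requires two rational linear systems, each with at most $r^4$ unknowns. So $m$ is computable in polynomial time.

It remains to construct the tests. Return to the original $w_*$, and let $\delta$ be the ratio of the smallest entry of $T_{w_*}$ to its largest. The same search finds words $t_1,\dots,t_\nu$, with number and lengths at most $n^2$, whose matrices form a basis of $\operatorname{span}\{T_w\}$. A *block* is a word $t_iw_*^K$ with $i$ uniformly random. The algorithm outputs $2m+1$ independent tests, each made of $J$ independent blocks. Below, "poly" denotes a fixed polynomial in the input size.

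**Lemma 6** *There is a choice $K\le\mathrm{poly}/\delta$ for which a test $t$ of $J$ blocks satisfies $\Pr[xM_te=0]\le(1-1/\nu)^J$ for every nonzero $x\in V_{\mathbb C}$.*

**Proof:** By taking a real or imaginary part, it suffices to treat $x\in\mathbb R^n\setminus N$. Adding an element of $N$ changes no prediction, so assume $x\perp N$ and $\|x\|_1=1$. Rescale $\phi$ to have largest entry one.

The vectors $T_se$ with $|s|\le n$ contain a rational basis of $N^\perp$. Hence some such $s$ has $|xT_se|\ge2^{-\mathrm{poly}}$. By (4), the rational matrix $T_se\pi$ is a combination of the $T_{t_i}$, and Cramer's rule bounds its coefficients by $2^{\mathrm{poly}}$. Also $\pi\phi\ge\min_j\pi_j\ge2^{-\mathrm{poly}}$. Expanding $xT_se\pi\phi$ shows that some $i$ has
$$|xT_{t_i}\phi|\ge\eta,$$
where $\eta=2^{-\mathrm{poly}}$ does not depend on $x$.

The matrix $T_{w_*}$ contracts Hilbert's projective metric by a factor of at most $1-\delta$, and its image has diameter at most $2\log(1/\delta)$ (Birkhoff, 1957). For a suitable $K\le\mathrm{poly}/\delta$, each column of $T_{w_*}^K$, scaled to have largest entry one, is thus within $\eta/2$ of $\phi$ in every coordinate. Since $\|xT_{t_i}\|_1\le1$, all entries of $xT_{t_i}T_{w_*}^K$ have the same strict sign. After this block, no continuation can give the value zero.

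Invertibility ensures that $xT_u\notin N$ after any prefix $u$. So each block has conditional probability at least $1/\nu$ of ruling out zero permanently. □

To pass from one vector to all pairs of states, we count components. Define the degree of a complex algebraic set as the sum of the degrees of its irreducible components. Degree is submultiplicative under products and intersections, and does not increase on taking the closure of a linear image. A set defined by quadrics in $\mathbb C^k$ has degree $2^{O(k)}$ (Heintz, 1983).

Let $\tilde G$ consist of the invertible complex matrices $\gamma$ for which $\gamma\otimes\gamma$ commutes with $\Omega$. It is defined by quadrics and contains $G$. By the proof of Lemma 5, its Lie algebra is $\mathfrak g_{\mathbb C}$. The algebraic set
$$Y=\overline{b_0\tilde G}\cap\{xe=1\}$$
therefore contains all predictive states, has dimension at most $m$, and has degree $2^{O(r^2)}$.

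At any stage, the pairs not yet separated form a linear section of $Y\times Y$, which has $2^{O(r^2)}$ components. Choose an off-diagonal point in each component not contained in the diagonal. For a suitable $J=O(n^4+n^2\log(1/\epsilon))$, Lemma 6 shows that the next test separates all these points, except with probability $\epsilon/(2m+1)$. When it does, the largest dimension of such a component drops.

With probability at least $1-\epsilon$, the $2m+1$ predictions are thus injective on $Y$. On the compact set of points of $Y$ represented by beliefs, their inverse is continuous and semialgebraic. Theorem 2 follows.

# 4 Proof of Theorem 3: Classifying the Compressible POMDPs

Lemma 3 gives the decomposition of $\mathfrak g$, and Equation (3) is Weyl's dimension formula. Let $H$ be the connected complex group with Lie algebra $\mathfrak g_{\mathbb C}$. It has a unique closed orbit $\mathcal F$ in the projective space of $V_{\mathbb C}$, namely the orbit of the highest-weight line. This is a flag variety. Its dimension is the number of positive roots not orthogonal to $\lambda$, which is $d$ (Fulton & Harris, 1991).

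By Lemma 4, $m$ is the dimension of the $H$-orbit of the line through $b_0$. Every orbit closure contains $\mathcal F$. Hence $m\ge d$, with equality when $b_0$ lies on $\mathcal F$.

For the upper bound, write $\mathfrak s_{\mathbb C}=\mathfrak n^-\oplus\mathfrak l\oplus\mathfrak n^+$. Here $\mathfrak l\oplus\mathfrak n^+$ stabilizes the highest-weight line, and $\mathfrak n^\pm$ are dual $\mathfrak l$-modules of dimension $d$. The elements of $\mathfrak l$ that commute with $\mathfrak n^-$ also commute with $\mathfrak n^+$. They form an ideal of $\mathfrak s_{\mathbb C}$ that preserves a line, so they vanish by (F1). Thus $\dim\mathfrak l\le d^2$, and
$$m\le\dim\mathfrak s\le d^2+2d.\tag{5}$$

Each $M_\sigma$ normalizes $H$ and so preserves $\mathcal F$. Since $\mathcal F$ spans $V_{\mathbb C}$, it has a point $x$ with $x\phi\ne0$. Applying powers of $g$ shows that $v$ lies on $\mathcal F$, as does every belief reachable from $v$.

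Under random actions, each word $w_*^k$ almost surely occurs. It brings the belief within Hilbert distance $2(1-\delta)^{k-1}\log(1/\delta)$ of $v$, and later updates do not increase Hilbert distances. The predictive state therefore approaches $\mathcal F$.

For the converse, realize the given representation over $\mathbb R$ using the split real form $\mathfrak s$. Exponentiate a strictly dominant Cartan element and rescale it, so that its powers converge to a rank-one projection $\phi v$. Choose a basis in which $v$ and $\phi$ are positive. A large power $\gamma$ then has positive entries. For small $\theta>0$, so do the matrices $\gamma\exp(\theta B_\alpha)$, where $B_\alpha$ runs over the positive and negative root vectors.

Use these matrices and $\gamma$ as the matrices $T_o$ of a single action. Their Zariski closure contains each unipotent matrix $\exp(\theta B_\alpha)$, so its Lie algebra contains $\mathfrak s$. They normalize $\mathfrak s$, so (F2) gives $\mathfrak g=\mathbb RI\oplus\mathfrak s$.

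Let $\beta$ be the Perron eigenvalue of $\sum_oT_o$, and let $D$ be diagonal with the right Perron vector on its diagonal. Replacing $T_o$ by $D^{-1}T_oD/\beta$ makes the sum stochastic. The result is a noisy POMDP with $r$ states, and irreducibility gives $W=\mathbb R^r$ and $N=0$. Starting it at the left Perron vector of one of its matrices gives $m=d$. Theorem 3 follows.

We can now finish the shake/probe example. Let $F_j$ be the matrix that flips bit $j$, and let $Z_j$ be the diagonal matrix of its sign. Each $T_\sigma$ is a multiple of $\exp(\theta B)$ with real $\theta\ne0$, where $B$ is a flip or a probed parity. These matrices $B$ lie in $\mathfrak g$. In each version they generate an irreducible semisimple algebra, which equals $\mathfrak s$ by (F2). Shaking every bit gives a positive matrix with uniform Perron vector, so $b_0=v$ and $m=d$.

In (a), the algebra is a sum of $k$ copies of $\mathfrak{sl}_2$, and $d=k$. In (c), the generators yield every nonidentity product of Pauli matrices, up to a scalar. The algebra is $\mathfrak{sl}_{2^k}$, and $d=2^k-1$.

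In (b), order the generators as
$$Z_1,\ F_1,\ Z_1Z_2,\ F_2,\ \dots,\ Z_{k-1}Z_k,\ F_k.$$
Neighbors anticommute and all other pairs commute, so the $2k$ initial products of this list anticommute pairwise. These products and their commutators span $\mathfrak s_{\mathbb C}=\mathfrak{so}_{2k+1}$ in its spin representation, as in Kaufman's (1949) treatment of the Ising model. The highest weight is $(\frac12,\dots,\frac12)$. The positive roots not orthogonal to it are $\varepsilon_i$ and $\varepsilon_i+\varepsilon_j$, so $d=k+\binom k2$.

# 5 Conclusion

For non-erasing environments, requiring state variables to be predictions of ordinary tests raises their number from $m$ to at most $2m+1$. For settled noisy POMDPs, $m$ can be computed by linear algebra. We close with three consequences and the limits of the results.

**Sources of compactness.** When $\mathfrak s_{\mathbb C}$ splits into simple factors, $V_{\mathbb C}$ splits as a tensor product. The values of $r$ multiply and the values of $d$ add, which accounts for the saving in product systems. Within a simple factor, the possibilities are the flag varieties of the linear, orthogonal, symplectic and five exceptional groups. For settled noisy POMDPs this list is complete.

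**Linear updates.** The action of $M_h$ on $\mathfrak s$ by conjugation determines $M_h$ up to a scalar, and hence determines the predictive state. This action is updated by multiplying by a fixed matrix for each symbol. By (5), any settled noisy POMDP can therefore be tracked by a linear recurrence in at most $(m^2+2m)^2$ variables, with all nonlinearity confined to a semialgebraic readout.

**Fixed architectures.** Hausdorff limits of a bounded tame family of compact sets are tame and have no greater dimension (van den Dries, 2005). Apply this to the closures of the sets of prediction vectors produced by a network as its weights vary. Lemma 4 then shows that a fixed architecture with fewer than $m$ state variables has worst-case prediction error bounded away from zero, however its weights are chosen.

**Limits.** The theorems concern exact representation. They do not bound the conditioning of the tests or the cost of evaluating the projection functions, and they give no procedure for learning from samples. They also exclude systems with exact erasure, including the float/reset problem of Littman et al. The example at the end of Section 2 shows that a bound for such systems must depend on more than dimension.

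## Footnotes

[1] For $m\ge1$, the cells of an $m$-dimensional tame set can be placed side by side in $\mathbb R^m$, so $m$ is also the least number of real state variables. Dimension zero means finitely many states. Singh et al. (2004) use "nonlinear dimension" for the number of tests, with unrestricted projection functions.

[2] Repetitions of $w_*$ are written with a binary exponent. The expanded tests have length polynomial in the input size, $\log(1/\epsilon)$, and the ratio of the largest entry of $T_{w_*}$ to its smallest.
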